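# Sharp conditions for the oracle property of non-convex penalized estimation in the AR process

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when a non-convex penalized estimator of a sparse autoregressive (AR) process coincides with the oracle least squares estimator. Let $n$ be the sample size, $p$ the maximal order and $q$ the number of non-zero parameters. The errors are weakly dependent martingale differences with four moments. For spectral densities bounded above and below, we prove the strong oracle property whenever $p=O(n/\log^{20}n)$ and
$$\sqrt{\log p/n}+q/n\ \ll\ \lambda\ \ll\ \beta_{\min},$$
where $\lambda$ is the tuning parameter and $\beta_{\min}$ is the smallest size of a non-zero parameter. No incoherence condition is needed. A Gaussian example shows that this range is exact in order. In particular, the term $q/n$, which is absent in linear regression, cannot be removed, and the oracle property can fail for every $\lambda$ once $q$ exceeds a constant multiple of $n^{2/3}$. We also show that an information criterion selects a valid tuning parameter.

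**Keywords:** autoregressive process, subset selection, non-convex penalty, oracle property, least squares bias, tuning parameter selection

## 1. Introduction

An autoregressive (AR) process of large order often has only some of its lags active, and finding them is known as subset selection. Comparing all subsets by an information criterion is infeasible for large orders, so penalized least squares is used instead (Nardi and Rinaldo, 2011; Sang and Sun, 2015). Non-convex penalties such as the smoothly clipped absolute deviation (SCAD) (Fan and Li, 2001) and the minimax concave penalty (MCP) (Zhang, 2010) are attractive because they can return exactly the least squares estimator (LSE) of the true sub-model, called the oracle LSE.

The closest earlier work is Na and Kwon (2018). Under four moments, they proved that the oracle LSE is asymptotically a local minimizer of the penalized criterion (weak oracle property), and even the only one (strong oracle property). Their theorems need $p=o(\sqrt n)$. They also need $\lambda\gg\kappa\sqrt{\log q/n}$, where $\kappa$ is the maximum absolute row sum of the inverse autocovariance matrix of the active lags. This factor can diverge even when that matrix is well conditioned.

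Related results are available for vector AR models, where regressors may outnumber observations. Euclidean error bounds were proved for Gaussian processes by Basu and Michailidis (2015), for sub-Weibull tails by Wong *et al.* (2020) and Masini *et al.* (2022), and for a fixed lag order under more than four moments by Cubadda *et al.* (2026). Such bounds identify the support only when $\beta_{\min}$ is at least of order $\sqrt{q\log p/n}$. The entrywise bounds of Wu and Wu (2016) allow polynomial moments but contain a factor like $\kappa$. Selection and oracle properties were obtained by Kock and Callot (2015) and Zhu (2020), and for cointegrated regressors by Chen *et al.* (2026). To our knowledge, these works neither cover a nearly linear lag order under four moments nor identify the exact range of valid tuning parameters.

In this paper we do both. First, we prove the weak and strong oracle properties for $p$ up to $n/\log^{20}n$, without $\kappa$, at the level $\sqrt{\log p/n}+q/n$. Second, we prove that this level is necessary, which reveals a barrier at $q\asymp n^{2/3}$. Third, we show that the tuning parameter can be selected from the data.

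The term $q/n$ is a bias. The bias of AR estimators of fixed order is classical (Shaman and Stine, 1988). Mikusheva and Sølvsten (2024) showed that the least squares bias can be proportional to the number of regressors, in a model where the regressors are a strictly exogenous part plus feedback. Their analysis conditions on the exogenous part, which an AR process does not have. We instead bound a quartic form in the errors, uniformly over the lags.

Section 2 defines the estimator, Section 3 states the results and Section 4 concludes. All proofs are in the Appendix.

## 2. Non-convex penalized estimation for the sparse AR process

We observe $y_1,\dots,y_n$ from
$$y_t-\mu=\sum_{j=1}^p\beta_j(y_{t-j}-\mu)+\varepsilon_t,\qquad t\in\mathbb Z,\tag{2.1}$$
where $p\ge2$ and $\beta=(\beta_1,\dots,\beta_p)^\top$ may depend on $n$. Put $S=\{j:\beta_j\ne0\}$, $q=|S|\ge1$, $\beta_{\min}=\min_{j\in S}|\beta_j|$ and $N=n-p$. Given centering statistics $m_0,\dots,m_p$, let
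$$Q(b)=\sum_{t=p+1}^n\Big\{y_t-m_0-\sum_{j=1}^pb_j(y_{t-j}-m_j)\Big\}^2,\qquad \mathcal L_\lambda(b)=Q(b)+2N\sum_{j=1}^pJ_\lambda(|b_j|).\tag{2.2}$$
The penalized estimator $\hat\beta^\lambda$ minimizes $\mathcal L_\lambda$. The oracle LSE $\hat\beta^o$ minimizes $Q$ among vectors supported on $S$. We call $g(b)=-\nabla Q(b)/(2N)$ the score and write $\hat g=g(\hat\beta^o)$.

The centering is only required to satisfy
$$\max_{0\le j\le p}|m_j-\mu|=O_P(n^{-1/2}).\tag{2.3}$$
By Lemma 1, this holds for the two *usual centerings*, $m_j=n^{-1}\sum_{t=1}^ny_t$ and $m_j=N^{-1}\sum_{t=p+1}^ny_{t-j}$.

## 3. Asymptotic properties

### 3.1. Model assumptions and penalty class

Let $\phi(z)=1-\sum_j\beta_jz^j$. We use the following conditions.

- **(E1)** $|\phi(z)|\ge1/K$ for $|z|\le1$, with $K$ independent of $n$, and $y_t-\mu=\sum_{i\ge0}\psi_i\varepsilon_{t-i}$, where $\psi(z)=\sum_i\psi_iz^i=1/\phi(z)$.
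- **(E2)** The errors are martingale differences for $\mathcal F_t=\sigma(\varepsilon_s:s\le t)$, with variance $\sigma^2>0$.
- **(E3)** $\varepsilon_t$ is a fixed measurable function of $(\eta_t,\eta_{t-1},\dots)$ for a fixed iid sequence $\{\eta_t\}$. Moreover $E\varepsilon_0^4<\infty$ and $\sum_{i\ge0}\|\varepsilon_i-\varepsilon_i^*\|_{L^4}<\infty$, where $\varepsilon_i^*$ is obtained by replacing $\eta_0$ with an independent copy.

Conditions (E2) and (E3) are the error conditions of Na and Kwon (2018) with four moments. We also keep their penalty class, which contains the SCAD, MCP and capped $\ell_1$ penalties. For a fixed $a>0$:

- **(P1)** $J_\lambda(x)=\int_0^x\nabla J_\lambda(t)\,dt$ with $\nabla J_\lambda$ non-negative and non-increasing.
- **(P2)** $\nabla J_\lambda(x)=0$ for $x>a\lambda$.
- **(P3)** $\lambda-x/a\le\nabla J_\lambda(x)\le\lambda$ for $0\le x<a\lambda$.

Let $\gamma$ be the autocovariance function, $\Gamma=(\gamma(j-k))_{j,k\le p}$, and $\Gamma_S$ its submatrix on $S$. Let $\rho\le\rho_S$ be the smallest eigenvalues of $\Gamma$ and $\Gamma_S$, and let $M=\max_{|z|=1}|\phi(z)|$. The eigenvalues of $\Gamma$ lie in $[\sigma^2/M^2,\sigma^2K^2]$. We allow $M\to\infty$ and $\rho\to0$.

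### 3.2. Oracle properties

Define
$$r_n=\sqrt{\frac{\log p}{n}}+\frac{q}{n\rho_S},\qquad s_n=\frac1{\sqrt{\rho_S}}\left(\sqrt{\frac{\log 2q}{n}}+\frac{q}{n\rho_S}\right).$$

**Theorem 1.** *(Weak oracle property) Assume (E1)–(E3), (P1)–(P3), (2.3) and*
$$p\,(M+1/\rho_S)\log^{20}n=O(n).\tag{3.1}$$
*Then*
$$\|\hat g\|_\infty=O_P(r_n),\qquad\|\hat\beta^o-\beta\|_\infty=O_P(s_n).\tag{3.2}$$
*If $r_n=o(\lambda)$ and $\lambda+s_n=o(\beta_{\min})$, then $\hat\beta^o$ is a local minimizer of $\mathcal L_\lambda$ with probability tending to 1.*

**Theorem 2.** *(Strong oracle property) Assume (E1)–(E3), (P1)–(P3), (2.3), and (3.1) with $\rho$ in place of $\rho_S$. If*
$$r_n=o(\rho\lambda),\qquad\lambda=o(\rho\beta_{\min}),\tag{3.3}$$
*then, with probability tending to 1, $\hat\beta^o$ has support $S$ and is the only local minimizer of $\mathcal L_\lambda$. In particular, $P(\hat\beta^\lambda=\hat\beta^o)\to1$.*

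**Remark 1.** If $M$ is bounded, the rate conditions of both theorems reduce to
$$p=O(n/\log^{20}n),\qquad\sqrt{\log p/n}+q/n\ll\lambda\ll\beta_{\min}.\tag{3.4}$$

**Remark 2.** These results contain Theorems 1 and 2 of Na and Kwon (2018). We read their summability of $\{\psi_i\}$ as uniform in $n$, since their proofs treat the row sums of $\Gamma$ as bounded. This gives (E1).

Let $\kappa=\|\Gamma_S^{-1}\|_\infty$. Then $1/\rho_S\le\kappa$, and the Yule–Walker equations give $M\le1+\|\beta\|_1=O(1+\kappa)$. Their condition $(1+\kappa^2)p^2=o(n)$ therefore makes $p(M+1/\rho_S)=o(\sqrt n)$, which is far stronger than (3.1). It also gives $r_n=O(\sqrt{\log p/n})$ and $s_n^2=O((\log p+\kappa^2\log q)/n)$. Their conditions on $\lambda$ then imply ours. For Theorem 2, they assume in addition that $p/\rho=o(\sqrt n)$.

### 3.3. Sharpness of the conditions

The next theorem shows that no term in the range of $\lambda$ in (3.4) can be improved, even for Gaussian errors.

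**Theorem 3.** *There are absolute constants $c,\delta>0$ with the following property. Let $p\to\infty$, $p=O(n/\log^{20}n)$ and $2\le q\le p/2$. There are processes (2.1) with iid $N(0,1)$ errors,*
$$|S|=q,\qquad\beta_{\min}=\delta/\sqrt q,\qquad 1/4\le|\phi(z)|\le2\quad(|z|\le1),$$
*such that, for either usual centering, the following holds with probability tending to 1. Simultaneously for all $\lambda>0$ and all penalties satisfying (P1)–(P3), $\hat\beta^o$ is a local minimizer of $\mathcal L_\lambda$ only if*
$$c\left(\sqrt{\frac{\log p}{n}}+\frac qn\right)\le\lambda\le\frac{2\beta_{\min}}a.\tag{3.5}$$

By Parseval's identity, $\beta_{\min}\le M/\sqrt q$. So the signals in Theorem 3 are of the largest order possible for bounded $M$. Comparing $q/n$ with $q^{-1/2}$ in Theorems 2 and 3 gives the following threshold.

**Corollary 1.** *Let $p=O(n/\log^{20}n)$, and use a usual centering and a penalty satisfying (P1)–(P3). Consider processes satisfying (E1)–(E3) with $M$ bounded and $\beta_{\min}\asymp q^{-1/2}$.*

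*(i) If $q=o(n^{2/3})$, every such process has the strong oracle property for a suitable $\lambda$.*

*(ii) There is a constant $C_a$ such that, if $C_an^{2/3}\le q\le p/2$, then for some such Gaussian process, with probability tending to 1, no $\lambda>0$ makes $\hat\beta^o$ a local minimizer.*

**Remark 3.** Consider linear regression with iid $N(0,\Gamma)$ rows, independent Gaussian errors and the same $\beta$. Conditioning on the design shows that the oracle property holds for $\sqrt{\log p/n}\ll\lambda\ll\beta_{\min}$. With $\beta_{\min}\asymp q^{-1/2}$, this only requires $q\log p=o(n)$. Thus the AR process has the same conditions as linear regression up to $q\asymp\sqrt{n\log p}$, and not beyond.

### 3.4. Tuning parameter selection

As in Na and Kwon (2018), we use the generalized information criterion
$$\mathrm{GIC}(\lambda)=\log Q(\hat\beta^\lambda)+\alpha\|\hat\beta^\lambda\|_0.$$

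**Theorem 4.** *Assume the conditions of Theorem 2, with (3.3) replaced by*
$$r_n=o(\rho^2\beta_{\min}),\qquad r_n^2=o(\rho\alpha),\qquad\alpha=o(\rho\beta_{\min}^2).$$
*Then, with probability tending to 1, the GIC attains its minimum over $\lambda>0$, and $\hat\beta^\lambda=\hat\beta^o$ at every minimizer.*

Besides allowing larger $p$, this removes the factor $p$ from their condition $p\alpha=o(\rho\beta_{\min}^2)$.

## 4. Concluding remarks

For AR processes with spectral density bounded above and below, $\sqrt{\log p/n}+q/n$ is the exact worst-case order of the tuning parameter and the signal needed for the oracle property. Four moments suffice to attain it, and Gaussian errors do not improve it.

We have not optimized the power of the logarithm in (3.1) or the dependence on a vanishing $\rho$. The case $p\asymp n$ needs a different argument, because the smallest eigenvalue of the sample Gram matrix can then tend to zero (Onatski and Kargin, 2024). Finally, Theorem 3 concerns exact agreement with the oracle LSE. It does not exclude recovery of $S$ by other means, such as bias correction.

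## Appendix

Write $L=\log n$, $\mathcal T=\{p+1,\dots,n\}$ and $I=\{-n,\dots,2n\}$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|v\|_\Gamma^2=v^\top\Gamma v$. Vectors indexed by $S$ are extended by zeros. Constants $C$ do not depend on $n$, and $n$ is large. We assume (E1)–(E3) and (3.1) throughout.

Put $h_t=1+\varepsilon_t^2+E(\varepsilon_t^2|\mathcal F_{t-1})$, so that $\|h\|^2:=\sum_{t\in I}h_t^2=O_P(n)$.

We first truncate the moving average. Bernstein's inequality and the maximum principle give $|\phi'(z)|\le pM|z|^{p-1}$ for $|z|\ge1$. Since $K,M\ge1$, it follows that $|\phi(z)|\ge1/(2K)$ for $|z|\le1+1/(6KMp)$. Cauchy's estimate then gives $|\psi_i|\le2Ke^{-i/(12KMp)}$. With $\ell=p+\lceil72KMpL\rceil$, we obtain
$$\sum_{i>\ell-p}|\psi_i|\le n^{-4},\qquad\ell=O(n/L^{19}).\tag{A.1}$$

Let $\Psi$ be the $\ell\times p$ matrix with entries $\Psi_{ij}=\psi_{i-j}$, where $\psi_i=0$ for $i<0$. Let $\Psi_S$ consist of its columns in $S$. Then $\sigma^2\Psi^\top\Psi\preceq\Gamma$, and the entries of the difference are $O(n^{-8})$. Define
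$$e_t=(\varepsilon_{t-1},\dots,\varepsilon_{t-\ell})^\top,\qquad\xi=\frac1N\sum_{t\in\mathcal T}\varepsilon_te_t,\qquad H=\frac1N\sum_{t\in\mathcal T}e_te_t^\top-\sigma^2I_\ell=H_d+H_o,$$
where $H_d$ is the diagonal part of $H$.

Below, $\mathcal W$ is any deterministic set of at most $n$ vectors in $\mathbb R^\ell$ with uniformly bounded norms. By scaling, we take the bound to be 1 in the proofs. Entries $w_i$ and $\Psi_{ij}$ with $i\notin[1,\ell]$ are zero.

**Lemma 1.** *(i) For deterministic $w$, $\|\sum_iw_i\varepsilon_i\|_{L^4}\le C\|w\|$. Also $\max_{k\le n}|\sum_{t=1}^k(y_t-\mu)|=O_P(\sqrt n)$.*

*(ii) Let $f$ be $\Lambda$-Lipschitz with $f(0)=0$. Put $f_t=f(\varepsilon_t^2)$ and $\tilde f_t=f_t+E(f_t|\mathcal F_{t-1})$. Then*
$$\Big\|\max_{m\le k}\Big|\sum_{t=1}^m(f_t-Ef_t)\Big|\Big\|_{L^2}+\Big\|\sum_{t=1}^k(\tilde f_t-E\tilde f_t)\Big\|_{L^2}\le C\Lambda\sqrt k.$$

**Proof:** (i) The first bound follows from the inequalities of Burkholder and Minkowski. Since $|\psi|\le K$, it shows that a sum of $k$ consecutive $y_t-\mu$ has $L^4$ norm at most $C\sqrt k$. Splitting partial sums into dyadic intervals bounds the $L^4$ norm of their maximum by $C\sum_{2^i\le n}(n/2^i)^{1/4}2^{i/2}\le C\sqrt n$.

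(ii) By Wu (2005, Theorem 1; 2007, Theorem 1), the first norm is at most $C\sqrt k\sum_{i\ge0}\|f(\varepsilon_i^2)-f(\varepsilon_i^{*2})\|_{L^2}$. The $i$th summand is at most $2\Lambda\|\varepsilon_0\|_{L^4}\|\varepsilon_i-\varepsilon_i^*\|_{L^4}$. For the second norm, note that $2f_t-\tilde f_t$ are martingale differences with $L^2$ norm at most $C\Lambda$. □

Part (i) of the next lemma is a known type of self-normalized inequality (Delyon, 2009; Howard *et al.*, 2020). We include the short proof.

**Lemma 2.** *The following hold for any $\mathcal F_t$-martingale differences $\varepsilon_t$ with uniformly bounded fourth moments, with $h_t$ defined from them as above.*

*(i) If $W_s$ are $\mathcal F_{s-1}$-measurable symmetric $d\times d$ matrices and $v,x>0$, then*
$$P\Big(\Big\|\sum_{s\in I}\varepsilon_sW_s\Big\|>\sqrt{2vx},\ \sum_{s\in I}h_s\|W_s\|^2\le v\Big)\le2de^{-x}.$$

*(ii) Let $k\le4$. Take at most $n^3$ deterministic arrays $\alpha$, indexed by $k$-tuples of distinct elements of $I$. With probability tending to 1, all of them satisfy*
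$$\Big(\sum\alpha_{s_1\dots s_k}\varepsilon_{s_1}\cdots\varepsilon_{s_k}\Big)^2\le CL^k\sum\alpha_{s_1\dots s_k}^2h_{s_1}\cdots h_{s_k}.$$

**Proof:** (i) For real $u$, $e^{u-u^2/2}\le1+u+u^2/2$. Hence
$$E\big[e^{\theta\varepsilon_sW_s}e^{-\theta^2h_s\|W_s\|^2/2}\,\big|\,\mathcal F_{s-1}\big]\preceq I_d.$$
By the Golden–Thompson inequality, $\operatorname{tr}\exp(\theta\sum\varepsilon_sW_s)\cdot\exp(-\theta^2\sum h_s\|W_s\|^2/2)$ is a supermartingale starting at $d$. Apply Markov's inequality with $\theta=\pm\sqrt{2x/v}$.

(ii) By splitting into $k!$ orderings, we may assume $s_1>\dots>s_k$. The event $\Omega=\{\max_Ih_s\le n\}$ has probability tending to 1. We claim that for each fixed $m$ there is a $C$ such that a given array violates the bound on $\Omega$ with probability at most $n^{-m}$.

The case $k=0$ is trivial. For the induction step, write the form as $\sum_s\varepsilon_sF_s$, where $F_s$ is a form of order $k-1$ in earlier variables. Let $V$ be the sum on the right side of the bound. By induction, $\sum_sh_sF_s^2\le CL^{k-1}V$ on $\Omega$, except with probability $|I|n^{-m-2}$. On $\Omega$ we also have $1\le V/\sum\alpha^2\le n^k$. Apply (i) with $x=(m+2)L$ and $v=CL^{k-1}2^i\sum\alpha^2$ for $0\le i\le\lceil k\log_2n\rceil$. This proves the claim. Taking $m=4$ and a union bound finishes the proof. □

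**Lemma 3.** *$\|H_d\|=O_P(n^{-1/2})$ and $\|H\|=O_P(L^{-8})$.*

**Proof:** The first bound is Lemma 1(ii) with $f(x)=x$. Next, $NH_o=\sum_s\varepsilon_s(W_s+W_s^\top)$, where
$$(W_s)_{ik}=1\{s+i\in\mathcal T\}\,1\{k>i\}\,\varepsilon_{s+i-k}.$$
This matrix is $\mathcal F_{s-1}$-measurable and is a diagonal projection times a Toeplitz matrix. Bounding the latter by its symbol, as in Xiao and Wu (2012), gives
$$\|W_s\|\le\sup_{|z|=1}\Big|\sum_{i=1}^{\ell-1}\varepsilon_{s-i}z^i\Big|.$$
By Bernstein's inequality, the supremum is at most twice the maximum over the $8\ell$th roots of unity. Apply Lemma 2(ii) to the real and imaginary parts. With probability tending to 1, $\|W_s\|^2\le CL\sum_{i=1}^{\ell-1}h_{s-i}$ for all $s$, so $\sum_sh_s\|W_s\|^2\le CL\ell\|h\|^2$. Lemma 2(i) gives $\|H_o\|=O_P(L\sqrt{\ell/n})$, and (A.1) applies. □

**Lemma 4.** *$\max_{w\in\mathcal W}|w^\top\xi|=O_P\big(\sqrt{\log(2|\mathcal W|)/n}\big)$.*

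**Proof:** By Lemma 2(i) and a union bound, it suffices to prove
$$\max_{w\in\mathcal W}\sum_{t\in\mathcal T}h_t(w^\top e_t)^2=O_P(n).\tag{A.2}$$
Put $\tau_1=\sqrt n/L^3$ and $\tau_2=\sqrt n/L^9$. Let $\breve\varepsilon_t$ be $\varepsilon_t$ clipped to $[-\sqrt{\tau_1},\sqrt{\tau_1}]$. Set $\varepsilon_t'=\breve\varepsilon_t-E(\breve\varepsilon_t|\mathcal F_{t-1})$ and $\varepsilon_t''=\varepsilon_t-\varepsilon_t'$, and define $e_t',e_t'',h_t'$ accordingly. We prove (A.2) for $e_t'$ and $e_t''$ separately, using the blocks $I_k=\{k\ell+1,\dots,(k+1)\ell\}$, $-1\le k\le n/\ell$.

*The clipped part.* With the $2\tau_1$-Lipschitz function $f(x)=\min(x,\tau_1)^2$ on $[0,\infty)$, we have $h_t'^2\le C(1+\tilde f_t)$. Lemma 1(ii) and Chebyshev's inequality give
$$\max_k\sum_{t\in I_k}h_t'^2=O_P(\ell+\tau_1\sqrt n)=O_P(n/L^3).$$
For $k\ge0$, let $U_k(w)=\sum_{t\in I_k}(w^\top e_t')^4$. By Lemma 2(ii) and Jensen's inequality, with probability tending to 1,
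$$\max_{k,w}U_k(w)\le CL^2\max_k\sum_{t\in I_{k-1}\cup I_k}h_t'^2=O_P(n/L).\tag{A.3}$$
Let $\mathcal G_k=\mathcal F_{(k+1)\ell}$. The conditional Burkholder inequality gives
$$E(U_k(w)|\mathcal G_{k-2})\le Y_k:=C\sum_{t\in I_{k-1}\cup I_k}E(\varepsilon_t^4|\mathcal G_{k-2}).$$
Here $Y_k$ does not depend on $w$, and $\sum_kY_k=O_P(n)$.

Fix $u>0$. Since $e^x\le1+2x$ on $[0,1]$, the variable $\exp[\sum_k\{\min(U_k,u)-2Y_k\}/u]$ has mean at most 1 when $k$ runs over the even indices, and likewise over the odd ones. So, with probability at least $1-2/n$,
$$\sum_k\min(U_k(w),u)\le2\sum_kY_k+4uL\quad\text{for all }w\in\mathcal W.$$
Taking $u$ to be a large multiple of $n/L$ and using (A.3), we get $\max_w\sum_kU_k(w)=O_P(n)$. The Cauchy–Schwarz inequality now gives (A.2) for $e_t'$.

*The remaining part.* Now take $f(x)=(x-\tau_2)_+$. Then $h_t\le1+2\tau_2+\tilde f_t$. Also $\varepsilon_t''^2\le2\tilde f_t$, because $(\varepsilon_t-\breve\varepsilon_t)^2\le f_t$. With $F_k=\sum_{t\in I_k}\tilde f_t$, the inequalities of Young and Cauchy–Schwarz give, for every $w$,
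$$\sum_{t\in\mathcal T}h_t(w^\top e_t'')^2\le(1+2\tau_2)\Big(\sum_{s\in I}|\varepsilon_s''|\Big)^2+2\sum_{k\ge0}F_k(F_{k-1}+F_k).$$
Since $E|\varepsilon_s''|\le C\tau_1^{-3/2}$, the first term is $O_P(\tau_2n^2/\tau_1^3)=O_P(n)$. Since $E\tilde f_t\le C/\tau_2$, Lemma 1(ii) gives $EF_k^2\le C(\ell+\ell^2/\tau_2^2)$. The second term therefore has mean $O(n+\ell L^{18})=O(n)$. □

We next treat the second-order term, which produces $q/n$. Put
$$\Delta_1=\Gamma_S^{-1}\Psi_S^\top\xi,\qquad t_n=n^{-1/2}+q/(n\rho_S).$$
For $w\in\mathcal W$ and $s\ne r$ in $I$, define vectors in $\mathbb R^S$ by
$$A_{sr}=\Big(\sum_{t\in\mathcal T}\Psi_{t-s,k}\,w_{t-r}\Big)_{k\in S},\qquad B_{sr}=\tfrac12(A_{sr}+A_{rs}),$$
$$D_{sr}=D_{rs}=\tfrac12\,1\{s\in\mathcal T\}\,\Gamma_S^{-1}(\Psi_{s-r,k})_{k\in S}\quad(s>r).$$
Set them to zero when $s=r$. Then
$$N\Psi_S^\top H_ow=\sum_{s,r}B_{sr}\varepsilon_s\varepsilon_r,\qquad N\Delta_1=\sum_{s,r}D_{sr}\varepsilon_s\varepsilon_r.\tag{A.4}$$

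**Lemma 5.** *Let $\Pi_2(w)=2\sum_{s,r}\langle B_{sr},D_{sr}\rangle\varepsilon_s^2\varepsilon_r^2$. Then $|\Pi_2(w)|\le Cq\|h\|^2/\sqrt{\rho_S}$. Moreover, uniformly over $w\in\mathcal W$,*
$$\|\Psi_S^\top H_ow\|=O_P\big(L^2\sqrt{q/n}\big),\qquad w^\top H_o\Psi_S\Delta_1=N^{-2}\Pi_2(w)+o_P(t_n).$$

**Proof:** We start with deterministic bounds. As a sequence in $s$, each coordinate of $A_{sr}$ is obtained from a vector of norm at most 1 by a filter whose symbol is bounded by $K+n^{-4}$, by (A.1). As a sequence in $r$, it is obtained from $w$ by a filter made of consecutive coefficients $\psi_i$ with $i<\ell$. That symbol is bounded by $CKL$, by the Lebesgue bound for partial Fourier sums. Hence
$$\sum_s\|A_{sr}\|^2\le Cq,\qquad\sum_r\|B_{sr}\|^2\le CqL^2.\tag{A.5}$$
From $\sigma^2\Psi_S^\top\Psi_S\preceq\Gamma_S$, we get for every $u\in\mathbb R^S$
$$\sum_r\langle u,D_{sr}\rangle^2\le C\|u\|^2/\rho_S,\qquad\sum_r\|D_{sr}\|^2\le Cq/\rho_S.\tag{A.6}$$

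Since $D$ is symmetric, $B$ may be replaced by $A$ in $\Pi_2$. Thus
$$|\Pi_2|\le2\Big(\sum_{s,r}\|A_{sr}\|^2h_r^2\Big)^{1/2}\Big(\sum_{s,r}\|D_{sr}\|^2h_s^2\Big)^{1/2}\le Cq\|h\|^2/\sqrt{\rho_S}.$$

The remaining bounds use Lemma 2(ii) and hold for all $w\in\mathcal W$ with probability tending to 1. First, by (A.5) and $2h_sh_r\le h_s^2+h_r^2$,
$$N^2\|\Psi_S^\top H_ow\|^2\le CL^2\sum_{s,r}\|B_{sr}\|^2h_sh_r\le CqL^4\|h\|^2.$$

Next, sort the terms in the inner product of the two sums in (A.4) by the number of shared indices. The inner product equals $\Pi_2+\Pi_1+\Pi_0$, where
$$\Pi_1=4\sum_s\varepsilon_s^2\sum_{r\ne r'}\langle B_{sr},D_{sr'}\rangle\varepsilon_r\varepsilon_{r'},\qquad\Pi_0=\sum_{s,r,s',r'\text{ distinct}}\langle B_{sr},D_{s'r'}\rangle\varepsilon_s\varepsilon_r\varepsilon_{s'}\varepsilon_{r'}.$$
By symmetry, (A.6) and (A.5),
$$\Pi_0^2\le CL^4\sum_{s,r,s',r'}\langle B_{sr},D_{s'r'}\rangle^2h_s^2h_{s'}^2\le CqL^6\|h\|^4/\rho_S.$$

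For $\Pi_1$, apply Lemma 2(ii) to each inner sum and then Cauchy–Schwarz in $s$:
$$\Pi_1^2\le CL^2\|h\|^2\sum_{s,r,r'}\langle B_{sr},D_{sr'}\rangle^2h_rh_{r'}.$$
If $h_rh_{r'}$ is replaced by $h_r^2$, the triple sum is at most $CqL^2\|h\|^2/\rho_S$, by summing over $r'$ first. If it is replaced by $h_{r'}^2$, the sum is at most $Cq^2L^2\|h\|^2/\rho_S$, by bounding the inner product by the norms and summing over $r$ first. The triple sum is at most the geometric mean of these two bounds. Altogether,
$$|\Pi_0|+|\Pi_1|\le C(q^{1/2}L^3+q^{3/4}L^2)\|h\|^2/\sqrt{\rho_S}.$$
The bracket is at most $2qL^{-1/4}$ if $q\ge L^9$, and at most $2L^9$ otherwise. By (3.1), $L^9/(n\sqrt{\rho_S})=o(n^{-1/2})$. Since $\rho_S\le\sigma^2K^2$, we conclude that $N^{-2}(|\Pi_0|+|\Pi_1|)=o_P(t_n)$. □

We now expand the oracle LSE, assuming (2.3). Let $z_t=(y_{t-j}-\mu)_{j=1}^p$, $d_j=m_j-\mu$, $d=(d_1,\dots,d_p)^\top$ and $\theta=\beta^\top d-d_0$. Bars denote averages over $\mathcal T$. The residual at $\beta$ is $\varepsilon_t+\theta$. Hence $g(b)=g(\beta)-G(b-\beta)$, where
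$$G=\frac1N\sum_{t\in\mathcal T}(z_t-d)(z_t-d)^\top,\qquad g(\beta)=\frac1N\sum_{t\in\mathcal T}z_t\varepsilon_t-d\bar\varepsilon+\theta(\bar z-d).$$
By (A.1), (2.3) and Lemma 1(i),
$$G=\Gamma+\Psi^\top H\Psi+R,\qquad g(\beta)=\Psi^\top\xi+\zeta,\tag{A.7}$$
with $\max_{j,k}|R_{jk}|=O_P(1/n)$ and $\|\zeta\|_\infty=O_P(1/n)+|\theta|\,O_P(n^{-1/2})$.

Since $\rho_S\|\beta\|^2\le\|\beta\|_\Gamma^2\le\gamma(0)$, we have $\|\beta\|_1\le C\sqrt{q/\rho_S}$. Thus $\theta=O_P(\sqrt{q/(n\rho_S)})$ and
$$\|\zeta\|_\infty=O_P\big(\sqrt{q/\rho_S}\,/\,n\big).\tag{A.8}$$

Let $\Delta=\hat\beta^o-\beta$, and let $u_j$ be the $j$th coordinate vector. Define
$$v_j=u_j-\Gamma_S^{-1}(\Gamma u_j)_S,\quad Z_j=\hat g_j\qquad(j\notin S),$$
$$v_j=\sqrt{\rho_S}\,\Gamma_S^{-1}u_j,\quad Z_j=\sqrt{\rho_S}\,\Delta_j\qquad(j\in S),$$
and $w_j=\Psi v_j$. In both cases $\|v_j\|_\Gamma\le C$, $\|w_j\|\le C$ and $\|v_j\|_1\le C\sqrt{q/\rho_S}$.

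**Lemma 6.** *Under (2.3), $\|\Delta\|_\Gamma=o_P(1)$ and, uniformly in $j\le p$,*
$$Z_j=w_j^\top\xi-N^{-2}\Pi_2(w_j)+v_j^\top\zeta+o_P(t_n).$$

**Proof:** Let $G_S$ be the submatrix of $G$ on $S$. By (A.7) and Lemma 3,
$$\|\Gamma_S^{-1/2}G_S\Gamma_S^{-1/2}-I_q\|\le\|H\|/\sigma^2+O_P(q/(n\rho_S))=O_P(L^{-8}).\tag{A.9}$$
So $G_S$ is invertible with probability tending to 1, and $\Delta=\Delta_1+\Delta_2+\Delta_3$, where
$$\Delta_2=(G_S^{-1}-\Gamma_S^{-1})\Psi_S^\top\xi,\qquad\Delta_3=G_S^{-1}\zeta_S.$$
Martingale orthogonality and Lemma 1(i) give $E(w^\top\xi)^2\le C\|w\|^2/n$. Summing this over the columns of $\Psi_S\Gamma_S^{-1/2}$, and using (A.8) and (A.9), we get
$$\|\Delta_1\|_\Gamma=O_P\big(\sqrt{q/n}\big),\quad\|\Delta_2\|_\Gamma=O_P\big(L^{-8}\sqrt{q/n}\big),\quad\|\Delta_3\|_\Gamma=O_P\big(q/(n\rho_S)\big).$$

The normal equations give $\hat g_S=0$. Also, $v_j^\top\Gamma\Delta$ equals $0$ for $j\notin S$ and $\sqrt{\rho_S}\Delta_j$ for $j\in S$. In both cases, therefore,
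$$Z_j=v_j^\top\{g(\beta)-(G-\Gamma)\Delta\}=w_j^\top\xi+v_j^\top\zeta-w_j^\top H\Psi\Delta-v_j^\top R\Delta.$$
By Lemmas 3 and 5, the following four terms are $o_P(t_n)$, uniformly in $j$:
$$\begin{aligned}
|v_j^\top R\Delta|&\le\|v_j\|_1\|\Delta\|_1\,O_P(1/n)\le O_P(q/(n\rho_S))\|\Delta\|_\Gamma,\\
|w_j^\top H_d\Psi\Delta|&\le O_P(n^{-1/2})\|\Delta\|_\Gamma,\\
|w_j^\top H_o\Psi_S\Delta_3|&\le C\|H_o\|\,\|\Delta_3\|_\Gamma,\\
|w_j^\top H_o\Psi_S\Delta_2|&\le\|\Psi_S^\top H_ow_j\|\,\|\Delta_2\|_\Gamma/\sqrt{\rho_S}=O_P\big(L^{-6}q/(n\sqrt{\rho_S})\big).
\end{aligned}$$
The remaining term $w_j^\top H_o\Psi_S\Delta_1$ is given by Lemma 5. □

We can now prove the theorems of Section 3. Taking one-sided coordinate derivatives and using (P1)–(P3) shows that every local minimizer $b$ of $\mathcal L_\lambda$ satisfies, for all $j$,
$$|g_j(b)|\le\lambda,\qquad g_j(b)=0\ \text{ if }|b_j|>a\lambda,\qquad b_jg_j(b)\ge|b_j|(\lambda-|b_j|/a)_+.\tag{A.10}$$

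**Proof of Theorem 1:** By Lemma 5 and (A.8), both $N^{-2}\Pi_2(w_j)$ and $v_j^\top\zeta$ are $O_P(q/(n\rho_S))$ uniformly in $j$. Apply Lemma 4 to $\{w_j:j\notin S\}$ and to $\{w_j:j\in S\}$. Lemma 6 then gives (3.2).

Hence, with probability tending to 1, $\|\hat g\|_\infty<\lambda/2$ and $\min_{j\in S}|\hat\beta_j^o|>a\lambda$. On this event, for all sufficiently small $x$, convexity of $Q$ and (P2)–(P3) give
$$\mathcal L_\lambda(\hat\beta^o+x)-\mathcal L_\lambda(\hat\beta^o)\ge2N\sum_{j\notin S}\{J_\lambda(|x_j|)-\lambda|x_j|/2\}\ge0.\qquad\square$$

**Proof of Theorem 2:** The deterministic part of this proof follows the uniqueness criterion of Kim and Kwon (2012). The argument for (A.9), applied to all $p$ lags, gives $G\succeq\Gamma/2$ with probability tending to 1. Since $s_n\le Cr_n/\sqrt\rho=o(\lambda)$, Theorem 1 applies. With probability tending to 1, we also have
$$\|\hat g\|_\infty<\lambda\min(1,a\rho/2),\qquad\min_{j\in S}|\hat\beta_j^o|>a\lambda+2\lambda/\rho.$$
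Let $b$ be a local minimizer and $x=b-\hat\beta^o$. Then
$$\frac\rho2\|x\|^2\le x^\top Gx=\sum_jx_j\{\hat g_j-g_j(b)\}.$$
We show, using (A.10), that the $j$th summand is smaller than $\rho x_j^2/2$ whenever $x_j\ne0$.

- If $j\in S$ and $|b_j|>a\lambda$, the summand is zero.
- If $j\in S$ and $|b_j|\le a\lambda$, then $|x_j|>2\lambda/\rho$ and the summand is at most $\lambda|x_j|$.
- If $j\notin S$, the summand is at most $|x_j|\{\|\hat g\|_\infty-(\lambda-|x_j|/a)_+\}$. The claim follows because $\rho u/2+(\lambda-u/a)_+\ge\lambda\min(1,a\rho/2)$ for $u\ge0$.

Hence $x=0$. Since $\mathcal L_\lambda$ is continuous and coercive, it has a global minimizer, which must be $\hat\beta^o$. □

**Proof of Theorem 3:** Take the Rudin–Shapiro signs $\varsigma_i=\pm1$, which satisfy $|\sum_{i=1}^k\varsigma_iz^i|\le5\sqrt k$ for all $k$ and $|z|\le1$ (Rudin, 1959). For $\delta\le1/20$ to be fixed below, let
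$$\phi(z)=\phi_0(z)-\frac\delta{\sqrt q}\sum_{i=1}^{q-1}\varsigma_iz^{2i+1},\qquad\phi_0(z)=1-\frac z2.$$
Then $S=\{1,3,\dots,2q-1\}$, $\beta_{\min}=\delta/\sqrt q$ and $|\phi-\phi_0|\le5\delta$ on the closed unit disc. So $1/4\le|\phi|\le2$ there, and the eigenvalues of $\Gamma$ lie in $[1/4,16]$.

For the two usual centerings, $\theta$ equals $-\phi(1)d_0$ and $-\bar\varepsilon$, respectively. Hence $\theta=O_P(n^{-1/2})$ and $\max_j|v_j^\top\zeta|=O_P(\sqrt q/n)=o_P(t_n)$. By Lemma 6, uniformly in $j\notin S$,
$$\hat g_j=w_j^\top\xi-N^{-2}\Pi_2(w_j)+o_P(t_n).\tag{A.11}$$

*Step 1: the bias at lag 2.* Take $w=w_2$ and write $\Pi_2(w)=\sum_{s>r}\pi_{sr}\varepsilon_s^2\varepsilon_r^2$ with $\pi_{sr}=4\langle B_{sr},D_{sr}\rangle$. By (A.5) and (A.6), $\sum_r|\pi_{sr}|\le CqL$. Terms with disjoint indices are independent, so $\operatorname{Var}\Pi_2(w)\le Cnq^2L^2$.

If $p<s\le n-\ell$ and $r<s$, the restriction $t\in\mathcal T$ in $A_{sr}$ and $A_{rs}$ is vacuous. Then, writing $w(i)$ for the entries of $w$, the sum $\sum_{r<s}\pi_{sr}$ equals
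$$\omega=\sum_{k,l\in S}(\Gamma_S^{-1})_{kl}\sum_{i,i'}\Psi_{i'l}\{\Psi_{ik}\,w(i+i')+w(i)\Psi_{i+i',k}\}.$$
The other values of $s$ contribute $O(\ell qL)=o(nq)$ to the mean. Therefore
$$\Pi_2(w)=(N-\ell)\omega+o_P(nq).\tag{A.12}$$

Let $v(z)$ be the polynomial whose coefficient of $z^j$ is the $j$th entry of $v_2$. Let $\int$ denote the average over the unit circle. Parseval's identity and (A.1) give
$$\omega=\int\overline{v\psi}\,\sum_{k,l\in S}(\Gamma_S^{-1})_{kl}\big(z^{k+l}\psi^2+z^{k-l}|\psi|^2\big)+o(1).\tag{A.13}$$
Now replace $\phi$ by $\phi_0$ in this integral, keeping $S$ fixed. This changes $\psi$ uniformly, $\Gamma$ and $\Gamma_S^{-1}$ in operator norm, and $v\psi$ in $L^2$, each by $O(\delta)$. The double sum is uniformly $O(q)$ and changes by $O(\delta q)$, because $(z^k)_{k\in S}$ has norm $\sqrt q$. So the integral changes by $O(\delta q)$, with an absolute constant.

For $\phi_0$ the process is AR(1), with $\gamma(i)=\frac43 2^{-|i|}$. By the Markov property, $v(z)=z^2-\frac25(z+z^3)$. Thus $v\psi=-\frac25z+\cdots$, with $i$th coefficient $O(2^{-i})$. The matrix $\frac54\Gamma_S^{-1}$ is tridiagonal. Its off-diagonal entries are $-1/4$, and its diagonal entries are $17/16$, except for the first and last, which equal 1.

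Since $\int\overline{v\psi}\,z^{k+l}\psi^2=O(2^{-k-l})$, the first part of (A.13) is $O(1)$. For the second part,
$$|\psi|^2\sum_{k,l\in S}(\Gamma_S^{-1})_{kl}z^{k-l}=\frac{4q}5\,\frac{|1-z^2/4|^2}{|1-z/2|^2}+O(1)=q\Big\{1+\frac25(z+\bar z)\Big\}+O(1).$$
So the integral for $\phi_0$ equals $-4q/25+O(1)$.

Fix $\delta$ so small that $\omega\le-q/7+O(1)$. Since $w_2^\top\xi=O_P(n^{-1/2})$ and $p\to\infty$, (A.11) and (A.12) give
$$\hat g_2\ge\frac q{8n}-o_P(r_n).\tag{A.14}$$

*Step 2: the maximum over the inactive lags.* We complete $N\xi$ to an exactly Gaussian vector. Let $N'=N(1+1/L)$, and let $\chi_t$ be the indicator of $\sum_{s=p+1}^te_se_s^\top\preceq N'I_\ell$. It is $\mathcal F_{t-1}$-measurable and non-increasing in $t$, so $V=\sum_{t\in\mathcal T}\chi_te_te_t^\top\preceq N'I_\ell$. With an independent standard normal vector $X$, put
$$Y=\sum_{t\in\mathcal T}\chi_t\varepsilon_te_t+(N'I_\ell-V)^{1/2}X.$$
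For fixed $u$, the variable $\exp(\mathrm iu^\top\sum_t\chi_t\varepsilon_te_t+u^\top Vu/2)$ is the terminal value of a bounded martingale with mean 1. Integrating out $X$ shows that $Y\sim N(0,N'I_\ell)$.

By Lemma 3, $\|H\|\le1/L$ with probability tending to 1. On this event all $\chi_t$ equal 1 and $N'I_\ell-V\preceq(2N/L)I_\ell$. Hence
$$\max_j|w_j^\top(Y-N\xi)|=o_P\big(\sqrt{n\log p}\big).$$

There are at least $p/2$ inactive lags. For two distinct ones, $\|v_j-v_k\|^2\ge2$, so $\|w_j-w_k\|^2=\|v_j-v_k\|_\Gamma^2-o(1)\ge1/3$. Sudakov's minoration gives $E\max_{j\notin S}w_j^\top Y\ge2c_1\sqrt{n\log p}$ for an absolute $c_1>0$. By Gaussian concentration, this maximum has variance $O(n)$. Thus $\max_{j\notin S}w_j^\top\xi\ge c_1\sqrt{\log p/n}$ with probability tending to 1.

By Lemma 5, the law of large numbers for $\|h\|^2$, and (A.11), there is an absolute $C_1$ such that
$$\|\hat g\|_\infty\ge c_1\sqrt{\log p/n}-C_1q/n-o_P(r_n).\tag{A.15}$$

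*Step 3: conclusion.* A suitable convex combination of (A.14) and (A.15) gives $\|\hat g\|_\infty\ge c(\sqrt{\log p/n}+q/n)$ with probability tending to 1. The first relation in (A.10) yields the lower bound in (3.5).

By Lemma 6, $\|\Delta\|^2<\delta^2/8\le(q-1)\beta_{\min}^2/4$ with probability tending to 1. Then some $j\in S\setminus\{1\}$ has $|\Delta_j|<\beta_{\min}/2$, so $0<|\hat\beta_j^o|<2\beta_{\min}$. Since $\hat g_j=0$, the last relation in (A.10) forces $a\lambda\le|\hat\beta_j^o|$. This is the upper bound. Neither event depends on $\lambda$ or on the penalty. □

**Proof of Theorem 4:** The value $\lambda_0=(r_n\beta_{\min})^{1/2}$ satisfies (3.3), so $\hat\beta^{\lambda_0}=\hat\beta^o$ with probability tending to 1. It suffices to show that $\hat\beta^o$ is the unique minimizer of $\log Q(b)+\alpha\|b\|_0$ over $\mathbb R^p$. We work on the event where $G\succeq\Gamma/2$ and $\min_{j\in S}|\hat\beta_j^o|\ge\beta_{\min}/2$.

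Since $\theta=o_P(1)$, we have $Q(\beta)/N\to\sigma^2$ in probability. Moreover,
$$\frac{Q(\beta)-\min Q}N\le2\|\Gamma^{-1/2}g(\beta)\|^2\le O_P(p/n)+\frac{4p}\rho\|\zeta\|_\infty^2=o_P(1).$$
So $\min Q/N$ and $Q(\hat\beta^o)/N$ also converge to $\sigma^2$.

Let $b$ have $k_-$ zeros in $S$ and $k_+$ non-zero entries outside $S$, and put $x=b-\hat\beta^o$. Then
$$\frac{Q(b)-Q(\hat\beta^o)}N=x^\top Gx-2\hat g^\top x\ge P_--P_+,$$
where $P_-=k_-\rho\beta_{\min}^2/8$ and $P_+=2k_+\|\hat g\|_\infty^2/\rho$. Note that $P_-\le\gamma(0)/8$ is bounded. Hence there is a constant $c'>0$ such that, with probability tending to 1, for all $b$,
$$\log\frac{Q(b)}{Q(\hat\beta^o)}\ge\log\Big(1+\frac{NP_-}{Q(\hat\beta^o)}\Big)-\frac{NP_+}{\min Q}\ge c'k_-\rho\beta_{\min}^2-Ck_+\frac{\|\hat g\|_\infty^2}\rho.$$
The criterion at $b$ therefore exceeds that at $\hat\beta^o$ by at least
$$k_-(c'\rho\beta_{\min}^2-\alpha)+k_+(\alpha-C\|\hat g\|_\infty^2/\rho).$$
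By (3.2), both brackets are positive with probability tending to 1. Finally, if $k_-=k_+=0$ and $b\ne\hat\beta^o$, then $Q(b)>Q(\hat\beta^o)$. □
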